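# A Square-Root Law for the Age of Information in Multihop Multicast Networks with Earliest-$k$ Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source updates $n^L$ end nodes through an $L$-hop tree with $n\ge2$ children per transmitter. A transmitter in hop $\ell$ stops once its earliest $k_\ell$ children have the update, and busy relays drop arrivals. Earlier work bounds the average age by a constant independent of $n$. For identical shifted exponential hops, that constant is at least of order $L\log L$. We find the optimal age of the scheme up to constant factors in its second-order term. The link delays may differ between hops, and are assumed continuous, new better than used, and of bounded kurtosis. Let $M$ be the mean delay of a path, and let $W$ be of the order of its standard deviation plus the largest mean link delay. Explicit thresholds achieve age $M+O(W)$. Every choice of thresholds has age $M+\Omega(W)$, provided the random part of each single link delay is small relative to $W$. The constants do not depend on $n$ or $L$. For identical shifted exponential $(\lambda,c)$ hops, the optimal age is $L(c+1/\lambda)+\Theta(c+\sqrt L/\lambda)$ for every $n\ge2$ and every $L$ above an absolute constant.

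## I. Introduction

Sensor readings, vehicle positions and news items often reach a large audience through several layers of relays. Their usefulness depends on how recent they are. The age of information, which is the current time minus the time stamp of the newest update held by a receiver, quantifies this [1], [2].

Multihop age is best understood when links are controlled separately. Reference [3] shows that the age is additive along a line of preemptive memoryless servers, and reference [4] obtains additivity for caches refreshed at renewal times. Reference [5] proves that preemption is optimal for exponential links. For new-better-than-used links, it bounds the optimality gap of a non-preemptive policy in terms of the mean delays along the path. For exponential relays that drop arrivals when busy, reference [6] treats short tandems and reference [7] gives a recursion for the peak age.

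In a multicast network, one stopping decision affects $n$ links at once. Reference [8] shows that stopping after the earliest $k$ receptions keeps the single-hop age bounded as $n$ grows. References [9] and [10] add multiple streams and deadlines. The work closest to ours is that of Buyukates, Soysal and Ulukus [11], who introduce the $L$-hop model studied here. By comparison with exponential interarrival times, they give an upper bound that is independent of $n$ for large $n$, with no accompanying lower bound. For identical shifted exponential hops, their bound grows exponentially in $L$ at a fixed ratio $k_\ell/n<1$. It is at least of order $L\log L$ for every choice of ratios (Section VI).

We determine how the optimal age $\Delta^*$ of this scheme depends on the network. Under the delay assumptions of Section II, and with $M$, $W$ and the single-hop noise scale $b$ defined in (1), we prove for all $n\ge2$ and $L\ge1$ that

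$$
M+\frac W2\Big(1-C(b/W)^{1/8}\Big)_+\ \le\ \Delta^*\ \le\ M+CW .
$$

Here $C$ depends only on the kurtosis bound. For identical hops, this replaces the order $L\log L$ by the exact linear term plus a correction of exact order $\sqrt L$. We first prove a building block bound, then use it to design thresholds, and finally prove the converse. We do not use the comparison with exponential interarrivals.

Some of the ideas come from elsewhere. Momčilović and Squillante [12] study the throughput and critical loading of bufferless tandems, and we follow them in loading a long line lightly enough that a packet survives with constant probability. Our throughput bound adapts the classical square-root decay of the density of coalescing random walks [13]. We pass from throughput to age with the Harris inequality [14], [15].

## II. System Model and Age Metric

We use the model of [11]. A transmitter in hop $\ell$ sends an update to its $n\ge2$ children simultaneously. It cancels the outstanding transmissions when $k_\ell$ children have received the update. The source then generates a new update at once. A relay forwards an arriving update immediately if it is idle, and drops it otherwise.

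All link delays are independent, and those in hop $\ell$ are distributed as $X_\ell>0$, with mean $\mu_\ell$, variance $\sigma_\ell^2$ and essential infimum $c_\ell$. Throughout, we assume:

- **(A1)** $X_\ell$ has a continuous distribution and is new better than used [16], that is, $P(X_\ell>x+y)\le P(X_\ell>x)P(X_\ell>y)$ for $x,y\ge0$.
- **(A2)** $E[(X_\ell-\mu_\ell)^4]\le\kappa\sigma_\ell^4$.

Every shifted exponential law satisfies both, with $\kappa=9$. The letter $C$ denotes positive constants that depend only on $\kappa$. With $b_\ell=\max\{\sigma_\ell,\mu_\ell-c_\ell\}$, define

$$
M=\sum_\ell\mu_\ell,\qquad \sigma^2=\sum_\ell\sigma_\ell^2,\qquad W=\max\Big\{\sqrt\pi\,\sigma,\ \max_\ell\mu_\ell\Big\},\qquad b=\max_\ell b_\ell. \tag{1}
$$

Integrating (A1) over $x$ and $y$ gives $\sigma_\ell\le\mu_\ell$, so $b_\ell\le\mu_\ell$. Integrating over $y$ alone gives

$$
E[\min(X_\ell,x)]\ge\mu_\ell P(X_\ell\le x). \tag{2}
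$$

By symmetry, we follow one path, with nodes $0,\dots,L$. For a transmission in hop $\ell$, let $X_\ell$ be the delay on the path and let $D_\ell$ be the $k_\ell$th smallest of the $n$ delays. Put $S_\ell=\mathbf 1\{X_\ell\le D_\ell\}$, $d_\ell=E[D_\ell]$ and $\alpha_\ell=k_\ell/n$. The rank of $X_\ell$ is uniform and independent of the order statistics. Hence $S_\ell$ is independent of $D_\ell$, $E[S_\ell]=\alpha_\ell$, and $E[X_\ell\mid S_\ell=1]\le\mu_\ell$. Also, for nondecreasing $g\ge0$,

$$
d_\ell\ge\alpha_\ell\mu_\ell,\qquad E[g(D_\ell)]\le\frac{n}{n-k_\ell+1}E[g(X_\ell)]. \tag{3}
$$

For the first inequality, apply (2) with $x$ the $k_\ell$th smallest of the other $n-1$ delays, taking $x=\infty$ if $k_\ell=n$. The second holds because $n-k_\ell+1$ delays are at least $D_\ell$.

The network starts empty, and every node initially holds time stamp $0$. With $\Delta(t)$ the age at node $L$, our metric is

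$$
\Delta_{\mathbf k}=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau E[\Delta(t)]\,dt,\qquad \Delta^*=\min_{\mathbf k}\Delta_{\mathbf k}. \tag{4}
$$

All our lower bounds also hold for the limit inferior.

For $u>0$, let $R_\ell(u)$ be the first time that node $\ell$ holds a time stamp at least $u$, and set $R_0(u)=u$. Since $\Delta(t)=\int_0^t\mathbf 1\{R_L(u)>t\}\,du$,

$$
\int_0^\tau\Delta(t)\,dt=\int_0^\tau\big(R_L(u)\wedge\tau-u\big)\,du. \tag{5}
$$

A transmitter finishes one update before accepting another. Updates therefore never overtake each other, and only an earlier update can cause a later one to be dropped.

**Lemma 1.** *Let $U_0=0$ and $U_\ell=d_\ell+(U_{\ell-1}+d_\ell)/\alpha_\ell$. Given the history at a finite stopping time $T$:*

1. *the expected remaining busy time in hop $\ell$ is at most $d_\ell$;*
2. *the expected wait until node $\ell$ receives a transmission started at or after $T$ is at most $U_\ell$.*

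*Consequently, $E[R_\ell(u)-R_{\ell-1}(u)]\le U_\ell$. For a fixed network, $E[\Delta(\tau)]=O(1)$ and*

$$
\int_0^\tau E[\Delta(t)]\,dt=\int_0^\tau E[R_L(u)-u]\,du+O(1). \tag{6}
$$

**Proof:** Suppose $j<k_\ell$ children already have the current update. By (A1), the remaining busy time is stochastically at most the $(k_\ell-j)$th smallest of $n-j$ fresh delays. This is stochastically at most $D_\ell$, which proves the first claim.

The transmitter then runs through cycles, each consisting of a wait and a transmission. By induction, each cycle has conditional mean at most $U_{\ell-1}+d_\ell$. Each succeeds with conditional probability $\alpha_\ell$, which proves the second claim. Taking $T=R_{\ell-1}(u)$ gives the bound on $R_\ell-R_{\ell-1}$.

Markov's inequality at the times $T+2jU_\ell$ shows that the wait exceeds $2jU_\ell$ with probability at most $2^{-j}$. Thus $R_L(u)-u$ has an exponential tail uniformly in $u$. This bounds $E[\Delta(\tau)]$ and, with (5), gives (6). ∎

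The next lemma is an elementary benchmark. It expresses the familiar fact that restarting a new-better-than-used transmission does not help.

**Lemma 2.** *The average age is at least $M$ under every causal policy in which a link carries one transmission at a time and each transmission draws a fresh delay.*

**Proof:** Fix $u\le\tau$. On link $\ell$ of the path, consider the transmissions with time stamp at least $u$ that start before $R_\ell(u)\wedge\tau$. For each one, let $K$ be the time for which it would run, cut off at $\tau$, if it were never delivered. Its delay is independent of $K$ and of the decision to start it.

These transmissions occupy disjoint intervals after $R_{\ell-1}(u)$. Summing (2) over them gives

$$
E[R_\ell(u)\wedge\tau-R_{\ell-1}(u)\wedge\tau]\ge\mu_\ell P(R_\ell(u)\le\tau)\ge\mu_\ell P(R_L(u)\le\tau).
$$

Sum over $\ell$ and integrate over $u$. By (5), $F(\tau)=\int_0^\tau E[\Delta(t)]dt$ satisfies $F\ge M(\tau-F')$ almost everywhere. Since $F(0)=0$, this yields $F(\tau)\ge M\tau-M^2$. ∎

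## III. Building Block: One Hop Feeding the Rest of the Path

Fix a hop $p$, a length $h>0$, and real numbers $e_p,\dots,e_{L-1}$, which we call a timetable. Number the updates accepted by the transmitter of hop $p$, and let $t_1<t_2<\cdots$ be their acceptance times. Attach to each one a *mark*, consisting of all the delays it would draw in hops $p,\dots,L$. The marks are i.i.d. and independent of the first $p-1$ hops.

For a generic mark, put $V_\ell=X_p+\dots+X_\ell$ and $I_\ell=S_p\cdots S_\ell$, with $I_{p-1}=1$. Call the mark *regular* if $I_L=1$ and $V_\ell\ge e_\ell$ for $p\le\ell<L$. Define its *shadow* by

$$
H=\max\Big(\{0\}\cup\{V_\ell+D_{\ell+1}-e_\ell:\ p\le\ell<L,\ I_\ell=1\}\Big).
$$

A regular update $j$ is delivered if $t_j\ge t_i+H_i$ for all $i<j$. Indeed, if update $i$ occupies hop $\ell+1$, it releases that hop by time $t_i+H_i+e_\ell$. Update $j$ arrives there no earlier than $t_j+e_\ell$.

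Let $J(u)$ be the first accepted update with time stamp at least $u$, and set

$$
Y=\Big\lceil\frac{(H-D_p)_+}{h}\Big\rceil,\qquad q=P(\text{regular}),\qquad \nu=P(D_p\ge h,\ Y=0),
$$

$$
\rho=\frac{E[Y]}{\nu},\qquad \chi=\frac{E[Y^2H]}{d_p},\qquad w=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau E[t_{J(u)}-u]\,du .
$$

**Theorem 1.** *For any thresholds, if $q,\nu>0$, then*

$$
\Delta_{\mathbf k}\le w+E[V_L-D_p\mid\text{regular}]+(d_p+U_{p-1})\,e^{\rho}\left(\frac1q+\frac{\min(\chi,\sqrt\chi)}{\nu}+\frac{\rho w}{d_p}\right). \tag{7}
$$

**Proof:** Fix $u$ and write $J=J(u)$. Let $\mathcal F_j$ consist of the marks before $j$ and the history of the first $p-1$ hops up to $t_j$. Mark $j$ is independent of $\mathcal F_j$. With an empty maximum equal to zero, define

$$
Z_J=\max\{Y_i:\ i<J,\ t_i+H_i>u\},\qquad Z_{j+1}=\max\big(Z_j-\mathbf 1\{D_{j,p}\ge h\},\,Y_j\big).
$$

We have $t_J\ge u$, $t_{i+1}\ge t_i+D_{i,p}$ and $H_i\le D_{i,p}+hY_i$. By induction, $t_i+H_i\le t_j+hZ_j$ whenever $j\ge J$ and $i<j$. Hence the first regular update $N\ge J$ with $Z_N=0$ is delivered, and

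$$
R_L(u)\le t_{N+1}+V_{N,L}-D_{N,p}. \tag{8}
$$

We bound $N$ by a drift argument. For integers $z\ge0$, let

$$
g_z=\frac1\nu\prod_{y>z}\Big(1+\frac{P(Y\ge y)}\nu\Big)\le\frac{e^\rho}\nu,\qquad f(z)=\sum_{y=1}^zg_y .
$$

Telescoping gives $\sum_{y>z}P(Y\ge y)g_y=\nu g_z-1$. This sum is the expected increase of $f$ due to upward jumps from $z$. If $z\ge1$, the chain moves to $z-1$ with probability at least $\nu$. Therefore

$$
E[f(Z_{j+1})-f(Z_j)\mid\mathcal F_j]\le-1+e^\rho\,\mathbf 1\{Z_j=0\}.
$$

Each visit to zero ends the search with probability $q$, so the expected number of visits is at most $1/q$. Sum the last display over $J\le j\le N\wedge(J+r)$ and let $r\to\infty$. We obtain

$$
E[N-J+1]\le e^\rho\big(1/q+E[Z_J]/\nu\big). \tag{9}
$$

Next we bound $Z_J$. Let $Z^\circ(u)=\max\{Y_i:t_i<u<t_i+H_i\}$. Then

$$
Z_J\le Z^\circ(u)+\sum_{i<J:\ t_i\ge u}Y_i .
$$

The event $\{i<J,\ t_i\ge u\}$ belongs to $\mathcal F_i$, and the corresponding $D_{i,p}$ sum to at most $t_J-u$. The last sum therefore has mean at most $E[Y]E[t_J-u]/d_p$.

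Moreover, $\int_0^\tau Z^\circ(u)^2du\le\sum_{t_i<\tau}Y_i^2H_i$. By Wald's identity and the elementary renewal theorem, the right side has mean at most $\chi\tau+o(\tau)$. Use either $Z^\circ\le(Z^\circ)^2$ or the Cauchy–Schwarz inequality to conclude that

$$
\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau E[Z_{J(u)}]\,du\le\min(\chi,\sqrt\chi)+\frac{E[Y]w}{d_p}. \tag{10}
$$

Finally, Lemma 1 gives $E[t_{j+1}-t_j\mid\mathcal F_j]\le d_p+U_{p-1}$. Since $\{J\le j\le N\}\in\mathcal F_j$, it follows that

$$
E[t_{N+1}-t_J]\le(d_p+U_{p-1})E[N-J+1].
$$

Mark $N$ has the law of a mark conditioned to be regular. Combining (6) and (8)–(10) proves (7). ∎

## IV. Thresholds for the $L$-Hop Network

We now choose thresholds that thin the update stream until its spacing is of order $W$, and cancel few transmissions afterwards. Where the thinning starts matters, because the hops may have very different speeds.

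Let $\gamma=6/5$, and choose $p$ to maximize $\mu_\ell\gamma^{-\ell}$. Then $\mu_\ell\le\gamma^{\ell-p}\mu_p$ for every $\ell$. Put $\alpha=\lfloor n/2\rfloor/n\in[1/3,1/2]$. Let $m$ be the least index in $[p,L]$ with $\alpha^{m-p+1}\le\mu_p/W$, or $m=L$ if there is none. Choose

$$
k_\ell=\begin{cases}
\lceil(1-\varepsilon_\ell)n\rceil,\quad \varepsilon_\ell=\dfrac1{4(p-\ell)^2},&\ell<p,\\[2mm]
\lfloor n/2\rfloor,&p\le\ell\le m,\\[1mm]
\lceil(1-\varepsilon_\ell)n\rceil,\quad \varepsilon_\ell=\dfrac{\sigma_\ell^2}{2\sigma^2},&\ell>m.
\end{cases} \tag{11}
$$

**Theorem 2.** *Under (A1) and (A2), for every $n\ge2$ and $L\ge1$, the thresholds (11) give $\Delta_{\mathbf k}\le M+CW$.*

**Proof:** In each outer range of (11), the $\varepsilon_\ell$ sum to at most $1/2$, we have $1-\alpha_\ell\le\varepsilon_\ell$, and the factor $n/(n-k_\ell+1)$ in (3) is at most $1/\varepsilon_\ell$. In the middle range, this factor is at most $2$. By the choice of $m$, the number $A=\alpha^{m-p+1}$ satisfies

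$$
A\ge\frac{\mu_p}{3W},\qquad\text{and}\qquad A\le\frac{\mu_p}W\ \text{ if }m<L. \tag{12}
$$

We apply Theorem 1 with $h=\mu_p/6$. The timetable is $e_\ell=0$ for $\ell\le m$ and $e_\ell=\sum_{j=m+1}^\ell\mu_j-2\sigma$ for $\ell>m$.

*The first $p$ hops.* For $\ell<p$, (3) gives $d_\ell\le4(p-\ell)^2\gamma^{\ell-p}\mu_p$. Since $\prod_{\ell<p}\alpha_\ell\ge1/2$, we also have $U_\ell\le4\sum_{j\le\ell}d_j$. Hence

$$
\sum_{\ell<p}U_\ell\le16\mu_p\sum_{i\ge1}i^3\gamma^{-i}\le C\mu_p .
$$

By (3), $\mu_p/3\le d_p\le2\mu_p$. Applying Lemma 1 at time $R_{p-1}(u)$ gives

$$
w\le\sum_{\ell<p}U_\ell+d_p+U_{p-1}\le C\mu_p .
$$

*The probability $\nu$.* By (2), $P(X_p\le h)\le1/6$. Markov's inequality for the number of delays below $h$ gives $P(D_p<h)\le1/(6\alpha)\le1/2$. The event $S_p=0$ is independent of $D_p$ and forces $Y=0$. Thus $\nu\ge1/4$.

*Regular marks.* Let $\xi_\ell=\sum_{j=m+1}^\ell(X_j-\mu_j)$, and condition on $I_m=1$. Some later $S_\ell$ vanishes with probability at most $1/2$. By Kolmogorov's inequality, $\max_\ell|\xi_\ell|>2\sigma$ with probability at most $1/4$. The mark is therefore regular with conditional probability at least $1/4$, and $q\ge A/4\ge\mu_p/(12W)$.

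Under the same conditioning, the $X_\ell$ remain independent, with means at most $\mu_\ell$ and variances at most $\sigma_\ell^2/\alpha\le3\sigma_\ell^2$. The Cauchy–Schwarz inequality gives

$$
E[V_L\mid\text{regular}]\le M+2\sqrt3\,\sigma .
$$

*Shadows.* Since $X_\ell\le D_\ell$ when $S_\ell=1$, we have $H\le H'+I_mH''$, where

$$
H'=\sum_{\ell=p}^mI_{\ell-1}D_\ell,\qquad H''=2\sigma+\max_{\ell>m}|\xi_\ell|+\max_{\ell>m}D_\ell ,
$$

and $H''=0$ if $m=L$. By (3), (A2) and $\gamma<2^{1/3}$,

$$
\|H'\|_3\le C\mu_p\sum_{j\ge0}(\gamma2^{-1/3})^j\le C\mu_p .
$$

Doob's inequality and (A2) give $\|\max_\ell|\xi_\ell|\|_4\le C\sigma$. By (3),

$$
\sum_{\ell>m}E[(D_\ell-\mu_\ell)_+^4]\le\sum_{\ell>m}\frac{\kappa\sigma_\ell^4}{\varepsilon_\ell}\le2\kappa\sigma^4 .
$$

Hence $\|H''\|_4\le CW$. The variable $I_m$ has mean $A$ and is independent of $H''$, so (12) yields $E[H]\le C\mu_p$ and $E[H^3]\le C\mu_pW^2$. Since $Y\le1+H/h$, we obtain $\rho\le C$ and $\sqrt\chi\le CW/\mu_p$.

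Substituting these estimates into (7) gives

$$
\Delta_{\mathbf k}\le C\mu_p+M+2\sqrt3\,\sigma+C\mu_p(W/\mu_p+1)\le M+CW. \qquad ∎
$$

## V. Lower Bound for All Thresholds

Cancelling slow transmissions shortens the delay of the surviving updates, but it also makes them rarer. We show that the first effect cannot compensate for the second.

Fix any thresholds. In this section, updates are numbered in order of generation, and the delays of each update in all hops are drawn in advance. Let $a_i$ be the generation time of update $i$. Let $N_\ell$ count the updates with $a_i\le\tau$ that reach node $\ell$.

Take $\tau\to\infty$ along a sequence that attains the limit inferior $\underline\Delta$ of the average in (4), and along which each $E[N_\ell]/\tau$ has a limit $\theta_\ell$. Put

$$
s_\ell=1/\theta_\ell,\qquad G=\sum_\ell\big(\mu_\ell-E[X_\ell\mid S_\ell=1]\big),\qquad \Pi_\ell=\prod_{j>\ell}\alpha_j .
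$$

We use the Harris inequality [14], [15]: two square-integrable, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance.

**Lemma 3.** *We have $\underline\Delta\ge M-G+s_L/2$. In particular, $s_L<\infty$.*

**Proof:** Let $y_i$ be $a_i$ minus the time stamp of the last delivered update preceding $i$, or $y_i=a_i$ if there is none. Let $\mathcal E_i$ be the event that $a_i\le\tau$ and update $i$ is delivered. Write $T_i=\sum_\ell X_{i,\ell}$. On $\mathcal E_i$, we have $R_L(u)=a_i+T_i$ for $a_i-y_i<u\le a_i$. Thus

$$
\int_0^\tau(R_L(u)-u)\,du\ge\sum_i\mathbf 1_{\mathcal E_i}\big(y_iT_i+y_i^2/2\big). \tag{13}
$$

Condition on the delays of all updates before $i$. This fixes $a_i$, $y_i$, and the times at which those updates release each transmitter. Condition further on $S_{i,\ell}=1$ for all $\ell$, which is necessary for delivery. The $X_{i,\ell}$ remain independent, and $T_i$ has mean $M-G$.

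Update $i$ is now delivered exactly when it reaches each relay no earlier than that relay's release time. This event is increasing in the $X_{i,\ell}$. The Harris inequality therefore gives

$$
E[\mathbf 1_{\mathcal E_i}y_iT_i]\ge(M-G)\,E[\mathbf 1_{\mathcal E_i}y_i].
$$

The sum $\sum_i\mathbf 1_{\mathcal E_i}y_i$ lies between $\tau-\Delta(\tau)$ and $\tau$, so its mean is $\tau-O(1)$. By the Cauchy–Schwarz inequality, $E[\sum_i\mathbf 1_{\mathcal E_i}y_i^2]\ge(\tau-O(1))^2/E[N_L]$. Insert these bounds into (13) and use (6). Finiteness of $s_L$ follows because the age is finite by Lemma 1. ∎

**Lemma 4.** *For all thresholds,*

$$
s_L\Pi_\ell\ge\mu_\ell\ \ (1\le\ell\le L),\qquad s_L\ge\sigma/C,\qquad s_L\ge\sqrt\pi\,\sigma\big(1-C(b/\sigma)^{1/8}\big).
$$

The proof rests on the absence of overtaking and is given in Section VII.

**Theorem 3.** *Under (A1) and (A2), for every $n\ge2$, $L\ge1$ and $\mathbf k$,*

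$$
\Delta_{\mathbf k}\ge M+\frac W2\Big(1-C(b/W)^{1/8}\Big)_+ .
$$

**Proof:** Write $s=s_L$ and $\delta_\ell=1-\alpha_\ell$. The $\ell$th term of $G$ equals $E[(X_\ell-\mu_\ell)(1-S_\ell)]/\alpha_\ell$. If $\delta_\ell\le1/2$, Hölder's inequality bounds it by $C\sigma_\ell\delta_\ell^{3/4}$. Otherwise, it is at most $\mu_\ell-c_\ell\le2b_\ell\delta_\ell$. A second use of Hölder's inequality gives

$$
G\le2\sum_\ell b_\ell\delta_\ell+C\sigma^{1/2}\Big(\sum_\ell\sigma_\ell^{2/3}\delta_\ell\Big)^{3/4}.
$$

By Lemma 4, $\sigma_\ell\le b_\ell\le\min(b,s\Pi_\ell)\le\sqrt{bs\Pi_\ell}$. For $0<\eta\le1$,

$$
\sum_\ell\delta_\ell\Pi_\ell^\eta=\sum_\ell(\Pi_\ell-\Pi_{\ell-1})\Pi_\ell^{\eta-1}\le\int_0^1x^{\eta-1}dx=\frac1\eta .
$$

Take $\eta=1/2$ and $\eta=1/3$. Lemma 4 also gives $b\le s$ and $W\le Cs$, so

$$
G\le4\sqrt{bs}+C\sigma^{1/2}(bs)^{1/4}\le Cs\,(b/W)^{1/4}.
$$

Lemma 3 now yields $\underline\Delta-M\ge\frac s2\big(1-C(b/W)^{1/4}\big)$. Whichever term attains the maximum defining $W$, Lemma 4 gives $s\ge W\big(1-C(b/W)^{1/8}\big)$. This proves the theorem when $b/W$ is below a small constant. Otherwise, enlarge $C$ so that the positive part vanishes, and use Lemma 2. ∎

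**Corollary 1.** *For arbitrary shifted exponential $(\lambda_\ell,c_\ell)$ delays, all $n\ge2$ and all $L\ge1$,*

$$
\Delta^*-\sum_\ell\Big(c_\ell+\frac1{\lambda_\ell}\Big)+\max_\ell\frac1{\lambda_\ell}=\Theta\Bigg(\max_\ell c_\ell+\Big(\sum_\ell\lambda_\ell^{-2}\Big)^{1/2}\Bigg).
$$

*For identical hops and $L\ge L_0$,*

$$
\Delta^*=L\Big(c+\frac1\lambda\Big)+\Theta\Big(c+\frac{\sqrt L}\lambda\Big).
$$

*The implied constants and $L_0$ are absolute.*

**Proof:** Here $b=\max_\ell1/\lambda_\ell$, and the argument of each $\Theta$ is within absolute factors of $W$. Theorem 2 gives the upper bounds. If $b/W$ is small, Theorem 3 gives $\Delta^*-M\ge W/4$. Otherwise, $\Delta^*-M+b\ge b\ge W/C$. For identical hops, $b/W\le1/\sqrt{\pi L}$, so the first case applies when $L\ge L_0$. ∎

The term $\max_\ell1/\lambda_\ell$ cannot be omitted in general. For $L=1$, $c=0$ and $k_1=1$, the age is $(1+1/n)/\lambda$ [8], which tends to $M$ as $n\to\infty$.

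## VI. Numerical Results

The constant in Theorem 2 is large. Here we evaluate Theorem 1 more carefully for identical hops and large $n$, and compare the outcome with [11]. All numbers come from the proved bounds.

**Corollary 2.** *Fix identical shifted exponential $(\lambda,c)$ hops. For all sufficiently large $L$ and all $n\ge e^{4\sqrt L}$,*

$$
0.88\,\frac{\sqrt L}\lambda\le\Delta^*-L\Big(c+\frac1\lambda\Big)\le3\,\frac{\sqrt L}\lambda .
$$

*The lower bound holds for every $n\ge2$.*

**Proof:** The lower bound follows from Theorem 3, since $\sqrt\pi/2>0.88$. For the upper bound, scale to $\lambda=1$, so that $\sigma=\sqrt L$. Let $L\to\infty$ with any admissible $n$.

Choose the least $k_1$ with $\sum_{i=n-k_1+1}^n1/i\ge4\sigma$. Then $d_1=4\sigma+O(1)$, $\operatorname{Var}(D_1)\le\pi^2/6$, and $1-\alpha_1\le e^{-4\sigma}$. For $\ell\ge2$, take $k_\ell=\lceil(1-L^{-2})n\rceil$. By (3), $E[\max_{\ell\ge2}D_\ell^8]=O(L^3)=o(\sigma^8)$.

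Apply Theorem 1 with $p=1$, $h=d_1-L^{1/4}$ and $e_\ell=\ell(c+1)-2\sigma$. Both $P(I_L=1)$ and $P(D_1\ge h)$ tend to one. Let $B$ be the maximum of a standard Brownian motion on $[0,1]$, which has the law of the absolute value of a standard normal variable. By Donsker's theorem,

$$
(H/\sigma,\ Y)\Rightarrow\big(2+B,\ \lceil(B-2)_+/4\rceil\big),\qquad q,\nu\to P(B\le2)>0.954 .
$$

Doob's inequality shows that $H/\sigma$ has a bounded eighth moment, so $\rho$ and $\chi$ also converge. Their limits are $0.0476\ldots<0.048$ and $0.0497\ldots<0.05$.

The renewal reward theorem gives $w=E[D_1^2]/(2d_1)=(2+o(1))\sigma$. Also $E[D_1\mid\text{regular}]=(4+o(1))\sigma$. Bounding the covariance of $V_L$ and the indicator of regularity gives, for large $L$,

$$
E[V_L\mid\text{regular}]\le M+\sigma\sqrt{(1-q)/q}\le M+0.22\sigma .
$$

Hence (7) yields

$$
\limsup_{L\to\infty}\frac{\Delta^*-M}\sigma\le2+0.22-4+4e^{0.048}\Big(\frac{1.05}{0.954}+0.024\Big)<2.95 . \qquad ∎
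$$

For comparison, consider the large-$n$ bound of [11, Corollary 6] for identical hops with $\lambda=1$. Its three terms are nonnegative, and the second equals $(1-\alpha_L/2)x_L$, where

$$
x_0=0,\qquad x_\ell=\frac{x_{\ell-1}+c-\ln(1-\alpha_\ell)}{\alpha_\ell}.
$$

We have $x_1\ge1$ and, for $\ell\ge2$,

$$
x_\ell-x_{\ell-1}\ge(1-\alpha_\ell)x_{\ell-1}-\ln(1-\alpha_\ell)\ge1+\ln x_{\ell-1}.
$$

Thus $x_\ell\ge\ell$, and $x_L\ge L+\ln((L-1)!)\ge(L-1)\ln L$. After restoring $\lambda$, that bound is at least $(L-1)\ln L/(2\lambda)$ for every choice of ratios. For fixed $(\lambda,c)$, it exceeds $\Delta^*$ by a factor $\Omega(\log L)$.

## VII. Appendix: Proof of Lemma 4

Let $Q=\max_{a_i\le\tau}\sum_\ell D_{i,\ell}$. Bounding $Q^2$ by a sum of squares and using Wald's identity gives $E[Q]=O(\sqrt\tau)$. All transmissions of updates with $a_i\le\tau$ end by time $\tau+Q$.

Whether such an update is accepted in hop $\ell$ is independent of its own delays in that hop. The expected number accepted is therefore $E[N_\ell]/\alpha_\ell$, and their expected total busy time is $d_\ell E[N_\ell]/\alpha_\ell\le\tau+o(\tau)$. By (3), $s_\ell\ge\mu_\ell$. For $\ell\ge2$, at most $N_{\ell-1}$ updates are accepted, so $\theta_\ell\le\alpha_\ell\theta_{\ell-1}$. This proves the first claim and shows that $s_\ell$ is nondecreasing.

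The other two claims follow from one inequality. Let $1\le m<m'\le L$ and $z\ge r>0$. Put $v=\sum_{m<\ell\le m'}\sigma_\ell^2$ and $\beta=\max_{m<\ell\le m'}\sigma_\ell$. We show that

$$
\theta_{m'}\operatorname{erf}\Big(\frac z{2r}\Big)\le\frac{1+z\theta_m}{\sqrt{\pi v}}+C\theta_m\frac{\beta^2v}{r^4}. \tag{14}
$$

Let $\phi_t(x)=\operatorname{erf}(x/(2\sqrt t))$. This function is odd and increasing, and it is concave and subadditive on $[0,\infty)$. It satisfies $|\phi_t|\le1$, $\phi_t'\le1/\sqrt{\pi t}$ and $|\phi_t^{(4)}|\le C/t^2$. If $\zeta$ is centered normal with variance $2t'$, then $E[\phi_t(x+\zeta)]=\phi_{t+t'}(x)$.

For $m\le\ell\le m'$, define

$$
t(\ell)=r^2+\sum_{\ell<j\le m'}\sigma_j^2,\qquad \Phi_\ell=\sum_g\phi_{t(\ell)}(g+z),
$$

where $g$ runs over the gaps between consecutive reception times at node $\ell$ of updates with $a_i\le\tau$.

Fix $\ell>m$ and condition on all delays in earlier hops. This fixes the generation times and the gaps $g_j\ge0$ at node $\ell-1$. Add to each reception time the hop-$\ell$ path delay of that update, whether or not the update survives. The successive differences become $g_j+\eta_j$, where $\eta_j$ is a difference of two independent copies of $X_\ell$.

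Order is preserved among the survivors. Each gap at node $\ell$ is therefore the sum of a block of these differences, and distinct gaps use disjoint blocks. Monotonicity and subadditivity give

$$
\Phi_\ell\le\sum_j\phi_{t(\ell)}\big((g_j+\eta_j+z)_+\big)\le\sum_j\Big(\phi_{t(\ell)}(g_j+\eta_j+z)+\mathbf 1\{\eta_j<-z\}\Big).
$$

The first three moments of $\eta_j$ match those of a centered normal variable with variance $2\sigma_\ell^2$, and $E[\eta_j^4]\le C\sigma_\ell^4$. Since $t(\ell)\ge r^2$, Taylor's theorem and Markov's inequality give, for every $x$,

$$
E[\phi_{t(\ell)}(x+\eta_j)]+P(\eta_j<-z)\le\phi_{t(\ell-1)}(x)+C\sigma_\ell^4/r^4 .
$$

Hence $E[\Phi_\ell]\le E[\Phi_{\ell-1}]+CE[N_m]\sigma_\ell^4/r^4$. At the two ends,

$$
\Phi_{m'}\ge(N_{m'}-1)\operatorname{erf}\Big(\frac z{2r}\Big),\qquad \Phi_m\le\frac{\tau+Q+zN_m}{\sqrt{\pi v}} .
$$

Sum over $\ell$, divide by $\tau$ and pass to the limit. This proves (14).

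For the second claim, group the hops according to $s_\ell\in[x,2x)$, where $x$ is an integer power of two. Each group is an interval of hops. Let $m$ be the first hop of a group, and rescale time so that $x=1$. Within the group, $1/2<\theta_\ell\le1$ and $\sigma_\ell\le\mu_\ell\le s_\ell<2$.

Suppose the variances in the group after $m$ sum to at least $K$. Then some $m'$ in the group has $K\le v\le K+4$. With $z=r=K^{3/8}$, (14) gives

$$
\tfrac12\operatorname{erf}(1/2)\le\frac{1+K^{3/8}}{\sqrt{\pi K}}+\frac{C(K+4)}{K^{3/2}} .
$$

This is false for a large $K$ depending only on $\kappa$. In the original units, each group therefore has total variance at most $(K+4)x^2$. Summing over $x\le s_\ell$ gives

$$
\sum_{j\le\ell}\sigma_j^2\le Cs_\ell^2 . \tag{15}
$$

The case $\ell=L$ is the second claim.

For the third claim, rescale so that $\sigma=1$. We may assume that $b$ is small, since otherwise the claim holds by enlarging $C$. Let $m$ be the first index with $\sum_{j\le m}\sigma_j^2\ge b^{1/4}$, and take $m'=L$. Then $v\ge1-b^{1/4}-b^2>0$ and $\beta\le b$, while (15) gives $\theta_m\le Cb^{-1/8}$. With $z=b^{1/4}$ and $r=b^{3/8}$, (14) becomes

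$$
\theta_L\operatorname{erf}(b^{-1/8}/2)\le\frac{1+Cb^{1/8}}{\sqrt\pi}+Cb^{3/8}.
$$

Since $\operatorname{erf}(b^{-1/8}/2)\ge1-Cb^{1/8}$, we obtain $s_L\ge\sqrt\pi(1-Cb^{1/8})$. ∎

## VIII. Conclusions

For continuous new-better-than-used delays of bounded kurtosis, the optimal age of earliest-$k$ stopping is $M+\Theta(W)$ whenever $b/W$ is sufficiently small, uniformly in $n\ge2$ and $L$. The thresholds (11) attain this order. With identical hops, the scheme achieves the best possible age per hop as $L\to\infty$, and every choice of thresholds pays a penalty of order at least $\sqrt L$. This converse is specific to the scheme: preemptive relays with exponential links avoid the penalty [3]. We have not determined the exact coefficient of $\sqrt L$. In the regime of Corollary 2, it lies between $0.88/\lambda$ and $3/\lambda$.

## References

[1] S. K. Kaul, R. D. Yates, and M. Gruteser. Real-time status: How often should one update? In *IEEE Infocom*, 2012.

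[2] R. D. Yates, Y. Sun, D. R. Brown III, S. K. Kaul, E. Modiano, and S. Ulukus. Age of information: An introduction and survey. *IEEE Journal on Selected Areas in Communications*, 39(5):1183–1210, 2021.

[3] R. D. Yates. Age of information in a network of preemptive servers. arXiv:1803.07993, 2018.

[4] P. Kaswan and S. Ulukus. Age of information with non-Poisson updates in cache-updating networks. arXiv:2301.13830, 2023.

[5] A. M. Bedewy, Y. Sun, and N. B. Shroff. The age of information in multihop networks. *IEEE/ACM Transactions on Networking*, 27(3):1248–1257, 2019.

[6] C. Kam, J. P. Molnar, and S. Kompella. Age of information for queues in tandem. In *IEEE MILCOM*, 2018.

[7] A. Sinha, S. Singhvi, P. D. Mankar, and H. S. Dhillon. Peak age of information under tandem of queues. arXiv:2405.02705, 2024.

[8] J. Zhong, E. Soljanin, and R. D. Yates. Status updates through multicast networks. In *Allerton Conference*, 2017.

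[9] B. Buyukates, A. Soysal, and S. Ulukus. Age of information in multicast networks with multiple update streams. arXiv:1904.11481, 2019.

[10] J. Li, Y. Zhou, and H. Chen. Age of information for multicast transmission with fixed and random deadlines in IoT systems. arXiv:2003.08304, 2020.

[11] B. Buyukates, A. Soysal, and S. Ulukus. Age of information in multihop multicast networks. arXiv:1812.10455, 2018.

[12] P. Momčilović and M. S. Squillante. Linear loss networks. *Queueing Systems*, 2011. doi:10.1007/s11134-011-9230-5.

[13] M. Bramson and D. Griffeath. Clustering and dispersion rates for some interacting particle systems on $\mathbb Z^1$. *Annals of Probability*, 8(2):183–213, 1980.

[14] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[15] J. D. Esary, F. Proschan, and D. W. Walkup. Association of random variables, with applications. *Annals of Mathematical Statistics*, 38(5):1466–1474, 1967.

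[16] A. W. Marshall and I. Olkin. *Life Distributions*. Springer, 2007.
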